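# HKM and NT off-central paths in semidefinite programming are central paths of self-concordant barriers

Claude

*Autonomous unpublished manuscript*

**Abstract** The affine scaling directions of a primal-dual interior point method integrate to curves called off-central paths. In linear programming, each of them is the central path of a weighted logarithmic barrier. In semidefinite programming (SDP), the paths of the HKM, dual HKM and NT directions are defined only by differential equations, and they can be much less regular than the central path. We ask whether they are nevertheless central paths, and prove that they are. For every strictly feasible primal-dual SDP pair of order $n\ge2$, each such path is, over its whole range, the central path of a smooth, logarithmically homogeneous, self-concordant barrier for the positive semidefinite cone. The barrier depends on the path, but its parameter is bounded independently of the constraints. If $\kappa$ is the ratio of the extreme eigenvalues of $XY$ at the initial point, the best parameter lies between $n+(\kappa-1)$ and $n+(\kappa-1)(n\kappa)^C$, where $C$ is an absolute constant. The parameter known from linear programming is always a lower bound. In the $2\times2$ example of Sim and Zhao, with the dual HKM or NT direction, this bound is sharp exactly for the paths that are analytic at the solution.

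## 1 Introduction

### 1.1 In what sense is an off-central path off-central?

In linear programming (LP), the primal-dual affine scaling trajectory through an interior point satisfies $x_i(\mu)y_i(\mu)=\lambda_i\mu$ for constants $\lambda_i>0$. It is therefore the central path of the barrier
$$-\sum_i w_i\log x_i,\qquad w_i=\lambda_i/\min_j\lambda_j ,$$
which is self-concordant with parameter $\sum_i w_i$; see [1,9,11]. Thus such a path is off-central only relative to a choice of barrier.

Sim and Zhao [15] introduced the corresponding trajectories for the monotone semidefinite linear complementarity problem (SDLCP), which includes SDP. They found a nondegenerate, strictly complementary SDP on which most dual HKM paths have unbounded derivatives as $\mu\to0$. The central path, in contrast, is analytic at $\mu=0$ under strict complementarity [6]. This suggests that in SDP the two kinds of path are of a different nature.

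Another result of [15] points the opposite way. By their Lemma 2.1 and Theorem 2.2, the ratio $\mathrm{Tr}(XY)/\lambda_{\min}(XY)$ is constant along each off-central path. On the central path of any logarithmically homogeneous self-concordant barrier, this ratio is at most the barrier parameter (see Sect. 4). So the most obvious obstruction to being a central path never occurs, and we are led to ask:

*Is every off-central path of an SDP the central path of some self-concordant barrier, and how large must the parameter be?*

### 1.2 Which paths are known to come from a barrier?

Most weighted paths for SDP are defined by algebraic equations [8,10,12], or through the eigenvalues of $XY$ [17], without reference to a barrier. The closest earlier work is that of Chua [3,4]. His Cholesky-based weighted paths are associated with weighted logarithms of principal minors. They are analytic under strict complementarity [4], so they cannot account for the irregular paths of [15]. Later work on HKM and NT paths, such as [14,16], concerns their asymptotic behavior. We know of no earlier barrier description of these paths.

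Our question is an interpolation problem, in which the gradient of a convex function is prescribed along a curve. We use two standard devices: suprema of supporting functions [13, Sect. 24] and smoothed maxima [2]. Ghomi [5] proved a qualitative extension theorem of this type for compact strictly convex submanifolds. Here the curve runs to the boundary of the cone, and we need third derivative bounds that are uniform over the whole cone and over all problem data.

### 1.3 Main results

Consider an HKM, dual HKM or NT path through a strictly feasible pair $(X^0,Y^0)$ of an SDP of order $n\ge2$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $X^0Y^0$, and put
$$w_i=\lambda_i/\lambda_n,\qquad \kappa=w_1,\qquad N=\sum_i w_i .$$
Let $\nu^*$ be the infimum of the parameters of the barriers whose primal-dual central path is the given path. Theorems 3.1 and 4.1 show that such barriers exist and that
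$$n+(\kappa-1)\ \le\ N\ \le\ \nu^*\ \le\ n+(\kappa-1)(n\kappa)^C .$$
No uniqueness, nondegeneracy or strict complementarity is assumed. For fixed $n$, the excess $\nu^*-n$ has exact order $\kappa-1$ near the central path, uniformly over all problems.

Two features of LP do not carry over. First, $\nu^*$ can exceed $N$. For the dual HKM and NT paths of the example in [15], $\nu^*=N$ holds if and only if the path is analytic at $\mu=0$ (Theorem 4.2). Second, the barrier has to depend on the problem. Only multiples of $-\log\det$ generate paths of one of these directions for all problems at once (Proposition 4.1).

### 1.4 Notations and common definitions

We write $S^n$ for the symmetric matrices of order $n$, $S^n_{++}$ for the positive definite ones, $A\bullet B=\mathrm{Tr}(AB)$, and $\|\cdot\|$ for the Frobenius norm. For $X\succ0$, put
$$\|h\|_X=\|X^{-1/2}hX^{-1/2}\|,\qquad \|h\|_X^*=\|X^{1/2}hX^{1/2}\|.$$
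The function $f(X)=-\log\det X$ satisfies $D^2f(X)[h,h]=\|h\|_X^2$ and $|D^3f(X)[h,h,h]|\le2\|h\|_X^3$.

A *$\nu$-barrier* is a convex $C^3$ function $F$ on $S^n_{++}$ that tends to $+\infty$ at the boundary and satisfies
$$F(\sigma X)=F(X)-\nu\log\sigma\quad(\sigma>0),\qquad |D^3F(X)[h,h,h]|\le2\,D^2F(X)[h,h]^{3/2}.$$

A *congruence* is a change of variables $(X,Y)\mapsto(GXG^T,G^{-T}YG^{-1})$ with $G$ invertible. We put $\omega(\tau)=\min\{\tau^2,|\tau|\}$.

A quantity is *moderate* if its size is at most $(n\kappa)^C$ for some absolute constant $C$. When we bound a derivative with respect to $X$, the directions are understood to satisfy $\|h\|_X\le1$.

## 2 Definition and basic properties of the paths

In this section we replace an off-central path by a unit speed curve that is defined for all time. We then show that this curve satisfies a uniform convexity inequality.

A primal-dual SDP pair with a strictly feasible point $(X^0,Y^0)$ can be written as
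$$\min\{Y^0\bullet X: X\in X^0+\mathcal L,\ X\succeq0\},\qquad \min\{X^0\bullet Y: Y\in Y^0+\mathcal L^\perp,\ Y\succeq0\},$$
where $\mathcal L$ is a subspace of $S^n$. Let $H_P(U)=\frac12(PUP^{-1}+(PUP^{-1})^T)$. The *off-central path* through $(X^0,Y^0)$ is the solution of
$$H_P(XY'+X'Y)=\tfrac1\mu H_P(XY),\quad X'\in\mathcal L,\quad Y'\in\mathcal L^\perp,\quad (X,Y)(1)=(X^0,Y^0).\tag{1}$$
The following assumption is in force throughout. The directions are named as in [15].

**Assumption 2.1**

(a) $n\ge2$ and $X^0,Y^0\succ0$.

(b) $P$ is $X^{-1/2}$ (HKM), $Y^{1/2}$ (dual HKM), or $R^{1/2}$ (NT), where $R=X^{-1/2}(X^{1/2}YX^{1/2})^{1/2}X^{-1/2}$.

By [15, Theorem 2.3], system (1) has a unique positive definite solution, which is analytic on $(0,\infty)$. The normalization $\mathrm{Tr}(X^0Y^0)=n$ used there can be arranged by scaling $Y$.

**Definition 2.1** A $\nu$-barrier $F$ *realizes* the path if there is a constant $c>0$ such that $Y(\mu)=-c\mu\nabla F(X(\mu))$ for all $\mu>0$. We denote the infimum of such $\nu$ by $\nu^*$.

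In that case $X(\mu)$ minimizes $Y^0\bullet X+c\mu F(X)$ over the strictly feasible primal points, and $Y(\mu)$ is the associated dual slack.

Substituting the three choices of $P$ turns the first equation of (1) into
$$Y'+\mathcal H(X,Y)X'=Y/\mu,\tag{2}$$
where, respectively,
$$\mathcal Hh=\tfrac12(X^{-1}hY+YhX^{-1}),\qquad \mathcal H^{-1}h=\tfrac12(XhY^{-1}+Y^{-1}hX),\qquad \mathcal Hh=RhR .$$
This is the familiar description of a direction by a scaling operator; cf. [18].

**Lemma 2.1**

(a) *$\mathcal H$ is self-adjoint, $\mathcal H(X,Z)X=Z$, and $\mathcal H(aX,bZ)=(b/a)\mathcal H(X,Z)$ for $a,b>0$.*

(b) *$\mathcal H(GXG^T,G^{-T}ZG^{-1})(GhG^T)=G^{-T}(\mathcal H(X,Z)h)G^{-1}$.*

(c) *$\mathcal H(I,\mathrm{diag}(z))$ multiplies $h_{ij}$ by $m(z_i,z_j)$, where $m$ is the arithmetic, harmonic or geometric mean, respectively.*

(d) *The derivatives of $\mathcal H$ of order at most three are moderate at every $(I,Z)$ with $I\preceq Z\preceq\kappa I$.*

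*Proof* Parts (a)–(c) follow from the formulas and from the fact that $R$ is the unique positive definite solution of $RXR=Z$.

For (d), each formula is a fixed composition of sums, products, inverses and square roots. The last two operations are applied to self-adjoint matrices or operators with spectrum in $[1/\kappa,\kappa]$. Inversion has moderate derivatives at such points. So does the square root $Q=A^{1/2}$, since its derivative is found by inverting the operator $h\mapsto Qh+hQ$. □

Call a smooth curve $(X,Z)$ of positive definite pairs *horizontal* if
$$\dot Z=-\mathcal H(X,Z)\dot X.\tag{3}$$
Put $Z(\mu)=Y(\mu)/(\lambda_n\mu)$. By (2) and Lemma 2.1(a), the curve $(X(\mu),Z(\mu))$ is horizontal. The next lemma is the form of [15, Theorem 2.2] that we need.

**Lemma 2.2** *The eigenvalues of $XZ$ are constant along a horizontal curve.*

*Proof* At a given time, use a congruence to make $X=I$ and $Z$ diagonal. By Lemma 2.1(c), $\dot XZ+\dot Z$ has zero diagonal. Hence $\mathrm{Tr}\,(XZ)^k$ has zero derivative for every $k$. □

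We write $\delta=\kappa-1$ from now on.

**Proposition 2.1** *Suppose that $\kappa>1$, $X^0\notin\mathcal L$ and $Y^0\notin\mathcal L^\perp$. There is a horizontal curve $(X_t,Z_t)$, $t\in\mathbb R$, such that $X_tZ_t$ has eigenvalues $w_1,\dots,w_n$ and the following hold.*

(a) *For each $\mu>0$ there are $\sigma>0$ and $t$ with $(X(\mu),Z(\mu))=(\sigma X_t,Z_t/\sigma)$.*

(b) *$Z_t\bullet\dot X_t=0$ and $\|\dot X_t\|_{X_t}\le1$.*

(c) *The matrix $E_t=(Z_t-X_t^{-1})/\delta$ satisfies $0\preceq E_t\preceq X_t^{-1}$. The first three derivatives of $X_t$ are moderate in the norm $\|\cdot\|_{X_t}$. Those of $Z_t$, $X_t^{-1}$ and $E_t$ are moderate in the norm $\|\cdot\|^*_{X_t}$.*

(d) *There is a moderate $B\ge1$ such that, for all $s$ and $t$,*
$$N\log\frac{Z_s\bullet X_t}{N}\ \ge\ \frac{\omega(t-s)}B .$$

*Proof* Let $\mathcal P=\mathcal L+\mathbb RX^0$ and $\mathcal Q=\mathcal L\cap(Y^0)^\perp$. Then $\mathcal Q$ has codimension two in $\mathcal P$, and $(X(\mu),Z(\mu))$ lies in
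$$\mathcal M=\{(X,Z)\in\mathcal P\times\mathcal Q^\perp: X,Z\succ0\}.$$

At a point of $\mathcal M$, give $S^n$ the inner product $h\bullet\mathcal H(X,Z)k$, and let $\mathcal T$ be the orthogonal complement of $\mathcal Q$ in $\mathcal P$. This plane contains $X$, since $\mathcal HX=Z\in\mathcal Q^\perp$. Let $\zeta(X,Z)$ be the unit vector of $\mathcal T$ orthogonal to $X$, with its sign fixed by an orientation of $\mathcal P/\mathcal Q$. Then $(\zeta,-\mathcal H\zeta)$ is a smooth vector field on $\mathcal M$, and $\zeta(\sigma X,Z/\sigma)=\sigma\zeta(X,Z)$.

Let $(X_t,Z_t)$ be its integral curve starting from $(X(1),Z(1))$ at $t=0$. The curve is horizontal, so $X_tZ_t$ has eigenvalues $w_i\in[1,\kappa]$. Lemma 2.1(b),(c) then gives $\|h\|_{X_t}^2\le h\bullet\mathcal Hh$, and (b) follows. Consequently
$$e^{-|t-s|}X_s\preceq X_t\preceq e^{|t-s|}X_s.\tag{4}$$
Also $X_t^{-1}\preceq Z_t\preceq\kappa X_t^{-1}$. Thus the curve stays in a compact subset of $\mathcal M$ on bounded time intervals, and it exists for all $t$.

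(a) We have $X'(\mu)\in\mathcal P$ and $\mathcal HX'(\mu)=-Z'(\mu)\in\mathcal Q^\perp$, so $X'(\mu)\in\mathcal T$. Hence, for some smooth scalar functions $a$ and $b$,
$$X'=a(\mu)X+b(\mu)\zeta,\qquad Z'=-a(\mu)Z-b(\mu)\mathcal H\zeta .$$
The curve $(\sigma X_t,Z_t/\sigma)$ with $\sigma=\exp\int_1^\mu a$ and $t=\int_1^\mu b$ solves the same initial value problem.

(c) Fix $t_0$ and apply a congruence so that $X_{t_0}=I$. If $J$ is the inclusion of $\mathcal Q$ in $S^n$, the $\mathcal H$-orthogonal projector onto $\mathcal Q$ is $J(J^*\mathcal HJ)^{-1}J^*\mathcal H$. At the base point, $J^*\mathcal HJ\succeq I$. By Lemma 2.1(d), the first two derivatives of this projector are moderate, whatever $\mathcal Q$ is.

Near the base point, $\zeta$ is obtained from the fixed vector $\dot X_{t_0}$ by subtracting its projections onto $\mathcal Q$ and $X$ and then normalizing. The normalizing factor equals one at the base point. So the vector field and its first two derivatives are moderate there. This proves the claims for $X_t$, $Z_t$ and $X_t^{-1}$.

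Since $\mathcal H(X,X^{-1})h=X^{-1}hX^{-1}$, equation (3) gives
$$\dot E_t=-\int_0^1 D_Z\mathcal H\big(X_t,\,(1-\tau)X_t^{-1}+\tau Z_t\big)[E_t]\,\dot X_t\,d\tau .$$
This equation is linear in $E_t$. Its coefficients and their first two derivatives are moderate at $t_0$, and $0\preceq E_{t_0}\preceq I$. The claim for $E_t$ follows.

(d) Write $\ddot X_t=a_t\dot X_t+b_tX_t$ modulo $\mathcal Q$. Taking $\mathcal H$-inner products with $\dot X_t$ and $X_t$, and using (b), we get
$$a_t=\ddot X_t\bullet\mathcal H\dot X_t,\qquad Nb_t=Z_t\bullet\ddot X_t=-\dot Z_t\bullet\dot X_t=1 .$$
By (c), $|a_t|\le A$ for a moderate $A\ge1$.

Fix $s$. Because $Z_s\in\mathcal Q^\perp$, the positive function $k(t)=Z_s\bullet X_t$ satisfies the scalar equation $\ddot k=a_t\dot k+k/N$. Therefore $q=N\dot k/k$ satisfies
$$\dot q=1+a_tq-q^2/N,\qquad q(s)=0 .$$
We have $\dot q\ge1/2$ whenever $|q|\le1/(4A)$. So $q(t)$ has the sign of $t-s$, and $|q(t)|\ge\min\{|t-s|,1\}/(4A)$. Integrating from $s$, where $k(s)=N$, proves (d) with $B=8A$. □

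## 3 Construction of the barrier

We look for a barrier proportional to $f+(\delta/\theta)\Phi$, where $\theta>0$ is small, $\Phi$ is nearly convex, and $\nabla\Phi(X_t)=-(Z_t+\theta E_t)$. Near the curve, $\Phi$ will be an envelope of supporting functions. Far from the curve, where the envelope may have corners, it will be a smoothed envelope. The hypotheses of Proposition 2.1 are assumed in the three lemmas below.

For $\theta\in[0,1]$, put $Z^\theta_t=Z_t+\theta E_t$. The number $N_\theta=Z_t^\theta\bullet X_t=N+\theta(N-n)/\delta$ does not depend on $t$, and $(N-n)/\delta\le n$. Define
$$\varphi_\theta(t)=-\theta\int_0^tE_\tau\bullet\dot X_\tau\,d\tau,\qquad \Gamma_\theta(t,X)=\varphi_\theta(t)-N_\theta\log\frac{Z_t^\theta\bullet X}{N_\theta}.$$
The function $\Gamma_\theta(t,\cdot)$ is convex. At $X_t$ it has value $\varphi_\theta(t)$ and gradient $-Z_t^\theta$.

**Lemma 3.1** *There is a $\theta\in(0,1]$, with $1/\theta$ moderate, such that $\Gamma=\Gamma_\theta$ and $\varphi=\varphi_\theta$ have the following properties.*

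(a) *All partial derivatives of $\Gamma$ of orders one to three are bounded on $\mathbb R\times S^n_{++}$ by a moderate constant $K\ge B$.*

(b) *$\Gamma(s,X_t)\le\varphi(t)-\omega(t-s)/(2B)$ for all $s$ and $t$.*

*Proof* If $\pm A\preceq aZ$ and $\pm h\preceq bX$, then
$$|A\bullet h|\le ab\,Z\bullet X.\tag{5}$$
To see this, add the inequalities $(aZ+A)\bullet(bX+h)\ge0$ and $(aZ-A)\bullet(bX-h)\ge0$, and repeat with $-h$ in place of $h$.

We have $Z^\theta_t\succeq X_t^{-1}$. By Proposition 2.1(c), every derivative $A$ of $Z_t^\theta$ in $(t,\theta)$ of order at most three satisfies $\pm A\preceq aZ_t^\theta$ with $a$ moderate. Also $\pm h\preceq\|h\|_XX$.

Each derivative of $\log(Z_t^\theta\bullet X)$ in $(t,\theta,X)$ is a polynomial in ratios $(A\bullet X)/(Z_t^\theta\bullet X)$ and $(A\bullet h)/(Z_t^\theta\bullet X)$. By (5), the derivatives of orders one to three are moderate for all $t$, $\theta$ and $X$. The first three derivatives of $\varphi_\theta$ are moderate by Proposition 2.1(c). This proves (a), uniformly in $\theta$.

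For (b), put
$$g_\theta(s,t)=\varphi_\theta(t)-\Gamma_\theta(s,X_t),\qquad p_\theta(s,t)=N_\theta\frac{Z_s^\theta\bullet\dot X_t}{Z_s^\theta\bullet X_t}.$$
Then $g_\theta(s,s)=0$ and $\partial_tg_\theta(s,t)=p_\theta(s,t)-p_\theta(t,t)$. By the preceding paragraph, $\partial_\theta p_\theta$ and $\partial_s\partial_\theta p_\theta$ are bounded by a moderate $K_0\ge1$. Hence
$$|\partial_\theta\partial_tg_\theta|\le2K_0\min\{|t-s|,1\},\qquad |\partial_\theta g_\theta|\le2K_0\,\omega(t-s).$$
Proposition 2.1(d) says that $g_0\ge\omega(t-s)/B$. So (b) holds for $\theta=1/(4K_0B)$. □

Fix this $\theta$, and define
$$U(X)=\max_t\Gamma(t,X).$$
The maximum exists, because $\Gamma(t,X)-\Gamma(t,X_0)$ is bounded in $t$ by (a) and $\Gamma(t,X_0)\to-\infty$ as $|t|\to\infty$ by (b). The function $U$ is convex, and $U(\sigma X)=U(X)-N_\theta\log\sigma$.

To measure distance from the curve, we use
$$\Delta(t,X)=n\log\frac{X_t^{-1}\bullet X}{n}+f(X)-f(X_t),\qquad \rho(X)=\inf_t\Delta(t,X).$$
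Both are nonnegative, by the arithmetic-geometric mean inequality, and are unchanged when $X$ is scaled. By (5), the first three $X$-derivatives of $\Delta$ are moderate, so $\rho$ is continuous. Inequality (5) also gives
$$D_X^2\Delta(t,X)[h,h]\ge-n\|h\|_X^2 .\tag{6}$$

Let $e^{\xi_i}$ be the eigenvalues of $X_s^{-1}X_t$. By (4), $|\xi_i|\le|t-s|$, so $\Delta(s,X_t)\le2n|t-s|$. If $|t-s|\le1$, then also $\Delta(s,X_t)\le\sum_i(e^{\xi_i}-1-\xi_i)\le n|t-s|^2$. Thus
$$\Delta(s,X_t)\le2n\,\omega(t-s).\tag{7}$$

**Lemma 3.2** *Let $\ell=1/(4BK)$, $r=\ell^3/4$ and $\Omega=\{X\succ0:\rho(X)<r^2/4\}$. Then $U$ is $C^\infty$ on $\Omega$, and its first three derivatives are moderate there. Moreover, $U(X_t)=\varphi(t)$ and $\nabla U(X_t)=-Z_t^\theta$.*

*Proof* Suppose $\Delta(s,X)<r^2/4$. Scale $X$ so that the eigenvalues $x_i$ of $X_s^{-1}X$ have mean one. Then
$$\Delta(s,X)=\sum_i(x_i-1-\log x_i)\ge\tfrac14\sum_i\min\{(x_i-1)^2,1\},$$
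so $\|X-X_s\|_{X_s}<r$. It suffices to study $U$ on this ball.

At each point of the segment from $X_s$ to $X$, the local norm of $X-X_s$ is at most $2r$. So $\Gamma(t,\cdot)$ and $\Gamma_{tt}(t,\cdot)$ change by at most $2Kr$ along the segment. If $t$ maximizes $\Gamma(\cdot,X)$, comparison with $\Gamma(s,X)$ and Lemma 3.1(b) give
$$\omega(t-s)\le8BKr=\ell^2/2 .$$
Hence $|t-s|<\ell$.

Lemma 3.1(b) holds with equality on the diagonal, so $\Gamma_{tt}(s,X_s)\le-1/B$. For $|t-s|\le\ell$ it follows that
$$\Gamma_{tt}(t,X)\le-\frac1B+K\ell+2Kr\le-\frac1{2B}.$$
The maximizer $t(X)$ is therefore unique, and it is smooth by the implicit function theorem. At $(t(X),X)$ we have
$$Dt[h]=-\frac{\Gamma_{tX}[h]}{\Gamma_{tt}},\qquad DU[h]=\Gamma_X[h],\qquad D^2U[h,h]=\Gamma_{XX}[h,h]-\frac{\Gamma_{tX}[h]^2}{\Gamma_{tt}}.$$
One more differentiation involves only $1/\Gamma_{tt}$ and derivatives of $\Gamma$ of orders at most three. This gives the bounds. Finally, $t(X_s)=s$ by Lemma 3.1(b), which gives the last assertion. □

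**Lemma 3.3** *There is a $C^\infty$ function $\Phi$ on $S^n_{++}$, with moderate third derivative, such that*
$$\Phi(\sigma X)=\Phi(X)-N_\theta\log\sigma,\qquad \nabla\Phi(X_t)=-Z_t^\theta,\qquad D^2\Phi(X)[h,h]\ge-\frac\theta\kappa\|h\|_X^2 .$$

*Proof* Put
$$\epsilon=\frac{\theta}{8nB\kappa},\qquad \eta=\frac{\epsilon r^2}{48},\qquad \beta=\frac K{\eta^2}.$$
The numbers $1/\eta$ and $\beta$ are moderate. Let $\Psi=\Gamma+\epsilon\Delta$. By Lemma 3.1(b) and (7),
$$\Psi(s,X_t)\le\varphi(t)-\omega(t-s)/(4B).\tag{8}$$
Define
$$V(X)=\frac1\beta\log\int_{\mathbb R}e^{\beta\Psi(s,X)}\,ds-2\eta .$$
By (5), each $X$-derivative of $\Psi$ of positive order is locally bounded, uniformly in $s$. Together with (8) at $t=0$, this shows that the integral converges and that $V$ is $C^\infty$.

Let $\mathbb E$ denote the mean with respect to the probability density proportional to $e^{\beta\Psi(s,X)}$, and put $\Psi_j=D^j_X\Psi[h,\dots,h]$. Then
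$$DV[h]=\mathbb E\Psi_1,\qquad D^2V[h,h]=\mathbb E\Psi_2+\beta\,\mathrm{Var}\,\Psi_1,$$
$$D^3V[h,h,h]=\mathbb E\Psi_3+3\beta\,\mathrm{Cov}(\Psi_1,\Psi_2)+\beta^2\,\mathbb E(\Psi_1-\mathbb E\Psi_1)^3 .$$
These are all moderate. By (6), $D^2V[h,h]\ge-\epsilon n\|h\|_X^2$.

We now compare $V$ with $U$. Since $\beta/(4B)\ge8$ and $\int e^{-8\omega}\le\sqrt{\pi/8}+1/4<1$, inequality (8) gives
$$V(X_t)\le U(X_t)-2\eta .\tag{9}$$
If instead $\rho(X)\ge r^2/8$, then $\Psi(s,X)\ge\Gamma(s,X)+6\eta$ for all $s$. Also $\Gamma(s,X)\ge U(X)-\eta$ on an interval of length $\eta/K$. Therefore
$$V(X)\ge U(X)+3\eta-\beta^{-1}\log(K/\eta)\ge U(X)+2\eta .\tag{10}$$

Fix a convex $C^\infty$ function $\chi$ on $\mathbb R$ with $\chi(x)=|x|$ for $|x|\ge1$. Set
$$\Phi=\frac12\Big(U+V+\eta\,\chi\Big(\frac{U-V}\eta\Big)\Big)\ \text{ on }\Omega,\qquad \Phi=V\ \text{ on }\{\rho>r^2/8\}.$$
These two open sets cover $S^n_{++}$, and by (10) the definitions agree on the overlap. Thus $\Phi$ is smooth, has the stated homogeneity, and has a moderate third derivative. By (9), $\Phi=U$ near each $X_t$, which gives the gradient.

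On $\Omega$,
$$D^2\Phi[h,h]=\frac{1+\chi'}2D^2U[h,h]+\frac{1-\chi'}2D^2V[h,h]+\frac{\chi''}{2\eta}\big(D(U-V)[h]\big)^2 .$$
Since $|\chi'|\le1$, $U$ is convex and $\epsilon n\le\theta/\kappa$, the Hessian bound follows. □

We can now prove the main theorem.

**Theorem 3.1** *There is an absolute constant $C$ such that, under Assumption 2.1, the off-central path (1) is realized by a $C^\infty$ $\nu$-barrier with*
$$\nu\le n+(\kappa-1)(n\kappa)^C .$$

*Proof* If $\kappa=1$, then $Z(\mu)=X(\mu)^{-1}$ by Lemma 2.2, and we take $F=f$.

Suppose next that the hypotheses of Proposition 2.1 hold. Let $F_0=f+(\delta/\theta)\Phi$. Then
$$-\nabla F_0(X_t)=X_t^{-1}+\delta E_t+(\delta/\theta)Z_t=(1+\delta/\theta)Z_t .$$
The function $F_0$ is logarithmically homogeneous with parameter $(1+\delta/\theta)N$. By Proposition 2.1(a),
$$-\nabla F_0(X(\mu))=(1+\delta/\theta)Z(\mu)\qquad\text{for all }\mu>0 .$$

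By Lemma 3.3, there is a moderate $K_1$ such that
$$D^2F_0[h,h]\ge(1-\delta/\kappa)\|h\|_X^2=\kappa^{-1}\|h\|_X^2,\qquad |D^3F_0[h,h,h]|\le2(1+\delta K_1)\|h\|_X^3 .$$
In particular, $F_0-f/\kappa$ is convex and so has an affine minorant. Hence $F_0$ tends to $+\infty$ at the boundary.

It follows that $F=\kappa^3(1+\delta K_1)^2F_0$ is a barrier that realizes the path. Put $K_2=\max\{K_1,1/\theta\}$. Since $N\le n\kappa$, the parameter of $F$ satisfies
$$\nu=\kappa^3(1+\delta K_1)^2(1+\delta/\theta)N\le n(1+\delta K_2)^7\le n+\delta\cdot7nK_2(1+\delta K_2)^6 .$$
The factor multiplying $\delta$ is moderate, as required.

Finally, if $X^0\in\mathcal L$ the path is $(\mu X^0,Y^0)$, and if $Y^0\in\mathcal L^\perp$ it is $(X^0,\mu Y^0)$. By homogeneity, either path is realized by any barrier whose gradient at $X^0$ is a negative multiple of $Y^0$. To obtain one, apply the case just proved with $\mathcal L$ replaced by a line $\mathbb Rh$, where $h\notin\mathbb RX^0$ and $h\bullet Y^0\ne0$. □

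## 4 The best parameter and the limiting behavior of the paths

In this section we show that the LP value $N$ is a lower bound for $\nu^*$. We then use the example of [15] to see what equality means. For a differentiable function $F$ on $S^n_{++}$, put
$$T_F(X)=-\nabla F(X)-X^{-1}.$$

We use two standard facts about a $\nu$-barrier [11, Sects. 2.1 and 2.3]. First, $X+h\succ0$ whenever $D^2F(X)[h,h]<1$. Second,
$$D^2F(X)[h,h]^{1/2}\le-DF(X)[h]\qquad\text{for }h\succeq0.\tag{11}$$
Apply (11) to $X\pm h$ and use $-DF(X)[X]=\nu$. For $\|h\|_X\le1$ this gives
$$|DF[h]|\le\nu,\qquad D^2F[h,h]\le\nu^2,\qquad |D^3F[h,h,h]|\le2\nu^3.\tag{12}$$

**Theorem 4.1** *Every $\nu$-barrier satisfies $T_F\succeq0$. Consequently, under Assumption 2.1, $\nu^*\ge N\ge n+(\kappa-1)$.*

*Proof* Let $y^TX^{-1}y=1$. Then $X-yy^T$ is singular, so $D^2F(X)[yy^T,yy^T]\ge1$. By (11), $y^TT_F(X)y\ge0$.

If $F$ realizes the path, pairing its gradient with $X(\mu)$ shows that $-\nabla F(X(\mu))=(\nu/N)Z(\mu)$. The smallest eigenvalue of $X(\mu)Z(\mu)$ is one, so $\nu/N\ge1$. □

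When $\nu=N$, the matrix $T_F$ is singular along the path. This determines $T_F$ at many other points.

**Lemma 4.1** *Let $F$ be a convex $C^2$ function on $S^n_{++}$ that satisfies (11) and $T_F\succeq0$. If $T_F(X)y=0$, then $T_F(X-\tau yy^T)=T_F(X)$ for every $\tau\ge0$ such that $X-\tau yy^T\succ0$.*

*Proof* We may assume $y^TX^{-1}y=1$. For $0\le\tau<1$, let $W_\tau=X-\tau yy^T$ and $p(\tau)=-y^T\nabla F(W_\tau)y$. Then $p(0)=1$, and $p'\le p^2$ by (11). So $p(\tau)\le1/(1-\tau)=y^TW_\tau^{-1}y$.

The nonnegative function $y^TT_F(\cdot)y$ therefore vanishes at $W_\tau$, and so does its gradient. Since $T_F=\nabla(f-F)$ and Hessians are symmetric, this gradient is $DT_F(W_\tau)[yy^T]$. Hence $T_F(W_\tau)$ is constant. □

The example of [15, Sect. 3], which originates in [7], has the feasible pairs
$$X=\begin{pmatrix}1&x\\x&x\end{pmatrix}\succeq0,\qquad Y=\begin{pmatrix}y_1&y_2\\y_2&1-2y_2\end{pmatrix}\succeq0.\tag{13}$$
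Its duality gap is $x+y_1$. Its unique solution, $x=y_1=y_2=0$, is strictly complementary and nondegenerate. Here $N=1+\kappa$.

**Theorem 4.2** *For a dual HKM or NT off-central path of (13), the following are equivalent.*

(a) *$y_1(\mu)+y_2(\mu)=0$ for all $\mu>0$.*

(b) *The path extends analytically to $\mu=0$.*

(c) *The path is realized by a $(1+\kappa)$-barrier.*

(d) *$\nu^*=1+\kappa$.*

For the dual HKM direction, the equivalence of (a) and (b) is part of [15, Theorem 3.2].

*Proof* Apply the congruence $X\mapsto G^{-1}XG^{-T}$, $Y\mapsto G^TYG$ with $G=\begin{pmatrix}1&1\\0&1\end{pmatrix}$. It gives
$$X=\mathrm{diag}(x_1,x_2)=\mathrm{diag}(1-x,\,x),\qquad Y=\begin{pmatrix}y_1&y_1+y_2\\y_1+y_2&1+y_1\end{pmatrix}.$$

(a) ⇒ (b), (c). By Lemma 2.2, $(1-x)y_1$ and $x(1+y_1)$ are constant multiples of $\mu$. The implicit function theorem at $x=y_1=0$ gives (b).

For one index $i$, the function $F=f-\delta\log X_{ii}$ satisfies $-\nabla F(X(\mu))=Z(\mu)$. Put $a=\|h\|_X^2$ and $b=\delta(h_{ii}/X_{ii})^2$. Since $|h_{ii}/X_{ii}|\le\sqrt a$,
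$$|D^3F[h,h,h]|\le2\sqrt a\,(a+b)\le2\,D^2F[h,h]^{3/2}.$$
So $F$ is a $(1+\kappa)$-barrier.

(c) ⇒ (d). This follows from Theorem 4.1.

It remains to show that if (a) fails, then (b) and (d) both fail. In this case $\kappa>1$, and $Z-X^{-1}=\delta vv^T$ for a smooth vector $v$ with $v^TXv=1$. Equation (3) becomes
$$v'=-\gamma X^{-1}X'v+(\gamma-\tfrac12)(v^TX'v)\,v,\qquad \gamma=\frac{m(\kappa,1)-1}{\kappa-1}.$$
To verify this, use a congruence to make $X=I$ and $v=e_1$, and apply Lemma 2.1(c). We have $\gamma=1/(1+\kappa)$ for dual HKM and $\gamma=1/(1+\sqrt\kappa)$ for NT, so $0<\gamma<1/2$.

Since $X$ is diagonal, each $v_i$ satisfies a scalar linear equation. As (a) fails, neither $v_i$ ever vanishes, and
$$v_2/v_1=c\,(x_2/x_1)^{-\gamma}\tag{14}$$
for a constant $c\ne0$. As $\mu\to0$, we have $x_2\to0$ and $x_1\to1$. Then (14) and $v^TXv=1$ give $v_1^2\to1$. Hence $|Y_{12}|/\mu=\lambda_n\delta|v_1v_2|\to\infty$, while $Y_{12}\to0$. So the derivative of the path is unbounded, and (b) fails.

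Suppose now that (d) holds. Take realizing barriers with parameters tending to $N$. By (12) and the Arzelà–Ascoli theorem, after adding constants, a subsequence converges locally in $C^2$. The limit $F$ is logarithmically homogeneous, satisfies the hypotheses of Lemma 4.1, and has $T_F(X(\mu))=\delta vv^T$. By homogeneity, for every positive diagonal $X$ with $x_2/x_1$ small enough,
$$T_F(X)=\delta vv^T,\quad\text{where } v^TXv=1\text{ and (14) holds}.\tag{15}$$

For small $\tau>0$, apply the congruence $X\mapsto DXD$ with $D=\mathrm{diag}(1,\,\mathrm{sign}(c)\,\tau^{-1/2})$. In the new coordinates, (15) holds for all diagonal $X$ near $I$, with $c$ replaced by
$$\alpha=|c|\,\tau^{1/2-\gamma}.$$
Note that $\alpha\to0$ as $\tau\to0$.

For small $u\ge0$, let $b=b(u)$ be the solution of
$$b=\alpha\Big(\frac{1+u/b}{1+ub}\Big)^{-\gamma},\qquad b(0)=\alpha,\tag{16}$$
given by the implicit function theorem. With $y=(b,-1)^T$, we have
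$$W(u):=\begin{pmatrix}1&u\\u&1\end{pmatrix}=\mathrm{diag}(1+ub,\,1+u/b)-\frac ub\,yy^T .$$
By (15) and (16), the value of $T_F$ at the diagonal matrix on the right is a positive multiple of $(1,b)^T(1,b)$, so it annihilates $y$. Lemma 4.1 yields
$$b(u)=T_F(W(u))_{12}\big/T_F(W(u))_{11}.\tag{17}$$

The bounds (12) are invariant under congruences. Passing to the limit, we see that $T_F(W(u))$ and its $u$-derivative are bounded and Lipschitz for $|u|\le1/2$, with constants depending only on $\kappa$. Also $T_F(I)_{11}=\delta/(1+\alpha^2)$. So (17) bounds $|b''(0)|$ in terms of $\kappa$ alone, as long as $\alpha\le1$.

On the other hand, expanding the logarithm of (16) gives
$$\log\frac{b(u)}\alpha=\gamma(\alpha-\alpha^{-1})\,u+\gamma(\gamma-\tfrac12)(\alpha^2-\alpha^{-2})\,u^2+O(u^3),$$
and therefore
$$b''(0)=\frac{\gamma(1-\gamma)}\alpha-2\gamma^2\alpha+\gamma(3\gamma-1)\alpha^3 .$$
This tends to infinity as $\tau\to0$, a contradiction. □

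*Remark 4.1* For the HKM direction, $\gamma=1/2$ and $\alpha=|c|$. The same argument shows that $\nu^*>N$ whenever $c\ne0$ is small enough in terms of $\kappa$.

**Corollary 4.1** *For every $\varepsilon>0$, there is a $C^\infty$ $\nu$-barrier on $S^2_{++}$ with $\nu\le2+\varepsilon$ whose primal-dual central path for (13) has an unbounded derivative as $\mu\to0$. No $2$-barrier has this property.*

*Proof* Perturb $y_2$ at a central point. The dual HKM path through the new point violates (a), and its $\kappa$ is as close to one as we wish. Its derivative is unbounded by the preceding proof, and Theorem 3.1 supplies the barrier.

For a $2$-barrier, $T_F(X)\bullet X=0$ and $T_F\succeq0$. Hence $F=f+\text{constant}$, whose central path satisfies (a) and therefore (b). □

In LP, one weighted barrier serves all problems. Our last result shows that this has no nontrivial analogue for the three directions considered here.

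**Proposition 4.1** *Fix $n\ge2$ and one of the three directions. Suppose that a $\nu$-barrier $F$ realizes the off-central path through $(X^0,-\nabla F(X^0))$ for every $X^0\succ0$ and every $\mathcal L$. Then $F=(\nu/n)f+\text{constant}$.*

*Proof* In this proof, write $Z(X)=-\nabla F(X)$. Take $\mathcal L=\mathbb Rh$ with $h\bullet Z(X^0)\ne0$. By (2), $X'(1)$ is a nonzero multiple of $h$. Differentiating $Y(\mu)=\mu Z(X(\mu))$ and comparing with (2) gives $\nabla^2F(X^0)h=\mathcal H(X^0,Z(X^0))h$. Such $h$ span $S^n$, so $(X,Z(X))$ is horizontal along every curve.

Move a given point to $I$ by a congruence, chosen so that $Z(I)=\mathrm{diag}(z)$. Fix $i\ne j$, and let $k=e_ie_j^T+e_je_i^T$ and $m=m(z_i,z_j)$. For $X=\mathrm{diag}(x)$, uniqueness of solutions of (3) gives $Z(X)=\mathrm{diag}(z_l/x_l)$. Hence $D^2F(X)[k,k]=2m/(x_ix_j)$.

Now differentiate along $X=I+uk$ at $u=0$. We have $Z'=-mk$. By the symmetry of $D^3F$, the entry $Z''_{ll}$ equals $2m$ for $l\in\{i,j\}$ and is zero otherwise. So $(XZ)''=Z''-2mk^2$ has zero diagonal, while $(XZ)'=k\,\mathrm{diag}(z)-mk$. Lemma 2.2 gives
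$$0=\frac{d^2}{du^2}\mathrm{Tr}\,(XZ)^2=4(z_i-m)(z_j-m).$$
Each of the three means lies strictly between distinct arguments, so $z_i=z_j$. Thus $Z(X)$ is a multiple of $X^{-1}$, and $Z(X)\bullet X=\nu$ determines the multiple. □

## 5 Conclusions

Every HKM, dual HKM or NT off-central path of a strictly feasible SDP pair is the central path of a self-concordant barrier. The parameter is polynomial in $n$ and $\kappa$, and it tends to $n$ as $\kappa\to1$. These paths therefore share every property common to central paths of such barriers. Conversely, the irregular limiting behavior found by Sim and Zhao already occurs for central paths of smooth barriers with parameter arbitrarily close to the optimal one. In their example, with the dual HKM or NT direction, it occurs exactly when the LP value of the parameter cannot be achieved.

The barrier is built from the path, so the result does not by itself give a new algorithm. We have not tried to optimize $C$, and we do not know whether $\nu^*/N$ is bounded by an absolute constant. We also do not know whether Theorem 3.1 holds for every monotone SDLCP. Our proof of Proposition 2.1 uses the orthogonality of the primal and dual subspaces.
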